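# Estimating Birth and Death Rates of a Linear Birth-and-Death Process Observed on an Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear birth-and-death processes (LBDPs) are often measured in units whose relation to the true count is unknown. The approximate maximum likelihood estimator (MLE) of Long and Kimmel gives a growth rate that does not depend on these units. We ask whether the scale itself, and with it the separate birth and death rates, can be recovered from one noisy trajectory.

The answer has a sharp threshold. Let $\alpha$ be the growth rate, $\tau$ the mean time between observations, and $C$ the relative entropy of the counting error modulo one with respect to the uniform distribution. For random time intervals, including all Gamma distributions, a consistent estimator exists if and only if $\alpha\tau\le C$. Above the threshold every estimator fails at almost every scale, although any two given scales can be told apart with certainty whenever $C>0$. For equidistant times the threshold depends on the arithmetic of $e^{\alpha\tau}$. It is unchanged outside a set of Hausdorff dimension zero, but under Gaussian noise strictly more noise is tolerated whenever $e^{\alpha\tau}$ is algebraic.

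## 1. Introduction

LBDPs are standard models for expanding cell populations. Two clones with the same growth rate $\alpha=\lambda-\mu$ can have very different birth rates $\lambda$ and death rates $\mu$, and hence very different chances of extinction. To separate the rates one uses the size of the fluctuations around exponential growth, which requires absolute counts.

Such counts are often unavailable. Long and Kimmel [10] convert variant allele frequencies to counts by postulating 200,000 wild-type cells, and they emphasize that their estimator of $\alpha$ is unaffected by this choice. Their second parameter, $\sigma^2=(\lambda+\mu)/(\lambda-\mu)$, is affected. Under the Gaussian approximation on which their method rests, a change of scale cannot be distinguished from a change of $\sigma^2$. The exact process, however, takes integer values, and a trace of this lattice survives measurement error.

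In this paper, we determine when that trace is enough to recover the scale. We construct an estimator that is consistent below an explicit threshold, and we prove that no estimator is consistent above it. In the latter regime, the approximate MLE still recovers $\alpha$ and the product of $\sigma^2$ with the scale, but $\lambda$, $\mu$ and $\mu/\lambda$ cannot be estimated. We treat both equidistant and random observation times, and evaluate the threshold for Gaussian errors.

All proofs are in the Appendix.

## 2. Linear Birth-Death Processes on an Unknown Scale

### 2.1 Definition

Let $X(t)$ be an LBDP with $\lambda>\mu\ge0$ and a fixed initial size $X(0)\ge1$. Let $S$ be the event that it never dies out. The progeny of one individual after time $t$ has mean and variance

$$M=e^{\alpha t},\qquad V=\sigma^2M(M-1).$$

The process is sampled at times $T_i=t_1+\dots+t_i$, and we write $X_i=X(T_i)$. The data are the intervals $t_i$ and the measurements

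$$Y_i=c\,(X_i+\varepsilon_i),\qquad i=1,2,\dots,$$

where the scale $c>0$ is unknown. The process, the times and the errors are independent.

The errors $\varepsilon_i$ are iid, with a bounded density $f$ and a finite mean. We assume that the wrapped density $g(x)=\sum_{k\in\mathbb Z}f(x+k)$ is positive and Lipschitz, as it is for Gaussian errors. For a random vector $O$, let $D(O)$ be the relative entropy of $O \bmod 1$ with respect to the uniform distribution on the torus. Define

$$C=D(\varepsilon_1)=\int_0^1 g\log g .$$

We consider two designs.

* **Case 1: Equidistant time intervals.** All $t_i$ equal $\tau$. We put $m=e^{\alpha\tau}$.
* **Case 2: Non-equidistant time intervals.** The $t_i>0$ are iid with mean $\tau$ and density $p$. For some $\beta\in(0,1]$, we have $Ee^{\beta t_1}<\infty$ and $\int_{\mathbb R}|p(t+h)-p(t)|\,dt=O(|h|^\beta)$. This covers every Gamma distribution, and so the designs simulated in [10].

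### 2.2 Estimation from One Trajectory

Keiding [8] studies likelihood estimation from exact counts. Davison, Hautphenne and Kraus [5] show that $\lambda$ and $\mu$ can be estimated consistently from one surviving trajectory of exact, equidistant counts. The closest negative result is due to Lockhart [9], who shows that Galton–Watson offspring laws with the same mean, variance and lattice cannot be distinguished with certainty. Braunsteins, Hautphenne and Kerlidis [3] determine which parameters can be estimated in supercritical controlled branching processes. Outside population models, the estimation of an unknown unit from noisy integer multiples is studied in [4, 15].

Three features set the present problem apart:

* **The lattice is hidden:** It is visible in exact counts, but here it has to be inferred through noise.
* **The multiples grow exponentially:** After $n$ observations there are exponentially many distinguishable candidate scales, and some fit well by chance.
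* **Two-point comparisons are insufficient:** Lockhart's method exhibits two parameter values that cannot be separated. By Theorem 2, no such pair of scales exists when $C>0$.

## 3. The Approximate MLE on an Unknown Scale

Put $\omega=1/c$ and $v=c\sigma^2$, so that

$$\lambda=\frac{\alpha}{2}(v\omega+1),\qquad \mu=\frac{\alpha}{2}(v\omega-1). \tag{1}$$

Let $y_i=|Y_i|$ and $b(x)=x/(e^x-1)$. After multiplication by the trial growth rate $a$, the estimating equation of [10] reads

$$H_n(a)=\sum_{i=2}^n\bigl[b(at_i)y_i-b(-at_i)y_{i-1}\bigr]=0 .$$

The function $H_n$ decreases strictly from $+\infty$ to $-\infty$, so it has a unique root $\hat\alpha_n$. We estimate the variance parameter by maximizing the Gaussian likelihood of [10] at $\hat\alpha_n$. To shorten the proof, this second step uses only the first half of the data:

$$\hat v_n=\frac1{\lfloor n/2\rfloor-1}\sum_{i=2}^{\lfloor n/2\rfloor}\frac{(y_i-y_{i-1}e^{\hat\alpha_nt_i})^2}{y_{i-1}e^{\hat\alpha_nt_i}(e^{\hat\alpha_nt_i}-1)} .$$

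**Theorem 1 (Convergence of the approximate MLE).** *In both cases, $\hat\alpha_n\to\alpha$ and $\hat v_n\to v$ almost surely on $S$.*

By (1), estimating the two rates is therefore equivalent to estimating $\omega$. Fix $\alpha$, $v$ and a nondegenerate compact interval $I\subset[1/v,\infty)$. For $\omega\in I$, let $P_\omega$ be the law of the model with scale $1/\omega$ and rates (1).

## 4. An Estimator of the Scale

### 4.1 Derivation

At the true value $\omega$, the numbers $\omega Y_i \bmod 1$ are iid with density $g$. This suggests the pseudo-likelihood

$$L_n(\omega')=\prod_{i=1}^n g(\omega'Y_i).$$

**Theorem 2 (Separation of two scales).** *Suppose $C>0$, and fix a positive $\omega'\ne\omega$. Under $P_\omega$, almost surely on $S$, the quantity $n^{-1}\log L_n(\omega)$ tends to $C$, while $n^{-1}\log L_n(\omega')$ tends to a constant smaller than $C$. In particular, the laws of the data given $S$ are pairwise singular.*

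This does not give an estimator, since there are uncountably many competing values. The distinction is known in abstract form from the theory of orthogonal kernels [13].

The following rough calculation indicates what to expect. The peak of $L_n$ at the truth has height about $e^{nC}$ and width about $e^{-n\alpha\tau}$, while the background has average height about one. The peak should therefore dominate when $C>\alpha\tau$. A similar comparison of capacity with growth governs the tracking of unstable systems over noisy channels [12].

Rational multiples of $\omega$ produce secondary peaks, which we remove with a short preliminary test. Let $\ell=\lceil n^{1/5}\rceil$, and define a measure on $I$ by

$$\nu_n(d\omega')=L_n(\omega')\,\mathbf 1\{\log L_\ell(\omega')\ge \ell C-\ell^{2/3}\}\,d\omega'.$$

Call $n$ *successful* if $\nu_n(I)\ge\exp(n^{1/3})$. The estimator $\hat\omega_n$ is the smallest median of $\nu_{n'}$, where $n'\le n$ is the latest successful index. Before the first success, it is the midpoint of $I$. It uses only $g$, $I$ and the measurements.

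Equidistant times provide a second source of information. If $m=2$, for example, the residual $Y_{i+1}-2Y_i$ is also a noisy integer multiple of $c$, and it grows at half the exponential rate. To measure this effect for any $m>1$, let $\Theta$ be uniform on $[0,1]$ and independent of the errors. Define

$$d_k=D\bigl((\Theta m^j+\varepsilon_j)_{j=1}^k\bigr),\qquad \kappa(m)=\lim_{k\to\infty}\frac{d_k}{k}.$$

Lemma 3 in the Appendix shows that the limit exists and lies in $[0,C]$.

### 4.2 Properties

#### 4.2.1 Convergence below the threshold

**Theorem 3 (Convergence of the scale estimator).** *Suppose that $\alpha\tau\le C$ in either case, or that $\alpha\tau<C+\kappa(m)$ in Case 1. For every $\omega$ in the interior of $I$, we have $\hat\omega_n\to\omega$, $P_\omega$-almost surely on $S$. Under either strict inequality, $|\hat\omega_n-\omega|\le\exp(-n^{1/5})$ for all large $n$, almost surely on $S$.*

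Substituting $(\hat\alpha_n,\hat v_n,\hat\omega_n)$ in (1) gives strongly consistent estimators of $\lambda$ and $\mu$ when all three parameters are unknown.

#### 4.2.2 Non-existence of estimators above the threshold

**Theorem 4 (Non-existence of a consistent estimator).** *Suppose that $\alpha\tau>C+\kappa(m)$ in Case 1, or that $\alpha\tau>C$ in Case 2. For any sequence of estimators $\tilde\omega_n$, the set*

$$\{\omega\in I:\ \tilde\omega_n\to\omega\ \text{in }P_\omega(\,\cdot\mid S)\text{-probability}\}$$

*has Lebesgue measure zero. The estimators may use $\alpha$, $v$, $X(0)$, $f$ and the law of the design.*

The same conclusion holds for $c$, $\lambda$, $\mu$ and $\mu/\lambda$, since each is a continuous, strictly monotone function of $\omega$.

#### 4.2.3 The threshold under equidistant timepoints

**Theorem 5 (Arithmetic of the growth factor).**

1. *There is a set $\mathcal E\subset(1,\infty)$ of Hausdorff dimension zero, independent of the noise, such that $\kappa(m)=0$ whenever $m\notin\mathcal E$ and $\log m>C$.*
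2. *If $\sum_{j=0}^d a_jm^j=0$ with integers $a_j$ and $a_d\neq0$, then $\kappa(m)\ge D\bigl(\sum_{j=0}^d a_j\varepsilon_{j+1}\bigr)$.*

Theorems 3–5 give the following criterion.

**Corollary 5.1.** *In Case 2, and in Case 1 with $m\notin\mathcal E$, the birth and death rates can be estimated consistently on $S$ if and only if*

$$\alpha\tau\le C .$$

## 5. Application: Gaussian Errors

Let the errors be $N(0,s^2)$, with $s$ measured in individuals. Then $C=C(s)$ decreases continuously and strictly from $\infty$ to $0$. It is close to $-\frac12\log(2\pi es^2)$ for small $s$ and to $e^{-4\pi^2s^2}$ for large $s$. In the setting of Corollary 5.1, recovery requires at least $\log 2/C(s)$ observations per doubling time.

**Table 1.** Approximate sampling frequency needed to separate $\lambda$ and $\mu$.

| $s$ | $C(s)$ | Observations per doubling time |
|---|---|---|
| 0.1 | 0.88 | 0.78 |
| 0.25 | 0.088 | 7.9 |
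| 0.5 | $5.2\times10^{-5}$ | $1.3\times10^{4}$ |
| 1 | $7.2\times10^{-18}$ | $9.7\times10^{16}$ |

For DNMT3A R736C clones, [10] reports growth of about 9% per year. With one observation per year on average, separating the rates of such a clone would require an error below about a quarter of a cell, however long it was followed. Additive error is an idealization of sequencing noise, but the example indicates that the assumed number of wild-type cells needs external support.

Now let $m$ be algebraic, with an integer relation $a=(a_0,\dots,a_d)$. Theorem 5 gives $\kappa(m)\ge C(s\|a\|_2)>0$. By continuity, there is an interval of noise levels on which

$$C(s)<\alpha\tau<C(s)+\kappa(m).$$

On this interval, equidistant sampling recovers both rates, while every design in Case 2 with the same mean spacing fails. Sampling exactly once per doubling time is the simplest example.

## 6. Discussion

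The approximate MLE recovers $\alpha$ and $c\sigma^2$ at every noise level considered here. The remaining parameter can be recovered only when information about the integer lattice arrives fast enough relative to the growth of the population.

The criterion is complete in Case 2. In Case 1, we have not decided the boundary $\alpha\tau=C+\kappa(m)$ when $\kappa(m)>0$, nor whether the first part of Theorem 5 holds for every transcendental $m$. The estimator $\hat\omega_n$ is designed to attain the threshold, and we make no claim about its computational cost. The results concern one trajectory. Many replicates with small populations would carry additional information in their higher moments.

## References

1. K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.
2. J. Barral, M.-O. Coppens and B. B. Mandelbrot. Multiperiodic multifractal martingale measures. *J. Math. Pures Appl.* 82, 2003.
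3. P. Braunsteins, S. Hautphenne and J. Kerlidis. Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389, 2025.
4. S. R. Broadbent. Quantum hypotheses. *Biometrika* 42, 1955.
5. A. C. Davison, S. Hautphenne and A. Kraus. Parameter estimation for discretely observed linear birth-and-death processes. *Biometrics* 77, 2021.
6. M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180, 2014.
7. J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22, 1976.
8. N. Keiding. Maximum likelihood estimation in the birth-and-death process. *Ann. Statist.* 3, 1975.
9. R. Lockhart. On the non-existence of consistent estimates in Galton–Watson processes. *J. Appl. Probab.* 19, 1982.
10. X. Long and M. Kimmel. An approximate maximum likelihood estimator for discretely observed linear birth-and-death processes. arXiv:2508.07527, 2025.
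11. R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*. Springer, 1997.
12. A. S. Matveev and A. V. Savkin. An analogue of Shannon information theory for detection and stabilization via noisy discrete communication channels. *SIAM J. Control Optim.* 46, 2007.
13. R. D. Mauldin, D. Preiss and H. von Weizsäcker. Orthogonal transition kernels. *Ann. Probab.* 11, 1983.
14. Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* 62, 2016.
15. B. G. Quinn, I. V. L. Clarkson and R. McKilliam. On the periodogram estimator of period from sparse, noisy timing data. *47th Asilomar Conference on Signals, Systems and Computers*, 2013.
16. P. Shmerkin. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Ann. of Math.* 189, 2019.

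## 7. Appendix

### 7.1 Notation and Preliminary Estimates

The letters $K$ and $\gamma$ denote positive deterministic constants that may change between occurrences. *Eventually* means almost surely on $S$, for all large values of the index. Write $\mathrm e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. Let $\mathcal F_n$ be generated by $(t_i,X_i,\varepsilon_i)_{i\le n}$.

The coefficients $\hat g(a)=E\,\mathrm e(a\varepsilon_1)$, $a\in\mathbb Z$, are absolutely summable because $g$ is Lipschitz. We also have

$$|\log g(x)-\log g(y)|\le K\min(1,|x-y|). \tag{2}$$

Under $P_\omega$, put

$$U_i=X_i+\varepsilon_i,\qquad \mathcal L_n(r)=L_n(r\omega)=\prod_{i\le n}g(rU_i),\qquad \delta_k=e^{-\theta\alpha T_k},$$

where $\theta=1/2$ in Case 1 and $\theta=1$ in Case 2.

The martingale $e^{-\alpha t}X(t)$ converges almost surely and in $L^2$ to a limit $W$, which is positive almost surely on $S$ [1, Chapter III]. The variance formula gives $E(X(t)-We^{\alpha t})^2\le Ke^{\alpha t}$.

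In Case 2, $P(t_1\le h)\le\int|p(t+h)-p(t)|\,dt\le Kh^\beta$. In both cases, Borel–Cantelli therefore gives, eventually,

$$|\varepsilon_k|\le k,\qquad k^{-K}\le t_k\le K\log k . \tag{3}$$

For small $\gamma$, the sequence $\exp\{\gamma(\tau j/2-T_j)\}$ is a supermartingale. The maximal inequality and a union bound over starting points give, eventually in $k$,

$$T_{j'}-T_j\ge \tau(j'-j)/2-K\log k\qquad\text{for all } j\le k,\ j'\ge j. \tag{4}$$

Let $X'$ be the population at time $t$ started from $x$ individuals, and let $\varphi$ be the $N(xM,xV)$ density. Call $t$ *regular* if $x^{-\eta}\le t\le\eta\log x$, where $\eta>0$ is a small constant. An interval drawn from either design is irregular with probability at most $Kx^{-\gamma}$.

**Lemma 1.** *For large $x$ and regular $t$,*

$$\sum_{k\in\mathbb Z}|P(X'=k)-\varphi(k)|\le Kx^{-1/6}. \tag{5}$$

*If $t$ is drawn from the design, then for all $x\ge1$ and real $\xi$,*

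$$|E\,\mathrm e(\xi X')|\le K(x^\theta\|\xi\|)^{-\gamma}. \tag{6}$$

*Proof.* Let $\zeta$ be the progeny of one individual, and let $p_j=P(\zeta=j)$. We have $p_1p_2\ge\lambda te^{-3(\lambda+\mu)t}$, $V\ge\alpha t$ and $E\zeta^4\le KM^4$. For small $\eta$, large $x$ and regular $t$, each of

$$M,\quad V,\quad 1/V,\quad E|\zeta-M|^3,\quad 1/(p_1p_2)$$

is thus at most $x^{0.01}$. For $|\xi|\le1/2$,

$$|E\,\mathrm e(\xi\zeta)|^2\le1-2p_1p_2(1-\cos2\pi\xi)\le e^{-16p_1p_2\xi^2}. \tag{7}$$

Compare $E\,\mathrm e(\xi X')$ with $\mathrm e(\xi xM)e^{-2\pi^2\xi^2xV}$. For $|\xi|\le x^{-0.45}$, Taylor's formula bounds the difference by

$$Kx|\xi|^3E|\zeta-M|^3\le Kx^{-0.34}.$$

For $x^{-0.45}\le|\xi|\le1/2$, both terms have modulus at most $\exp(-x^{0.09})$. Fourier inversion gives $|P(X'=k)-\varphi(k)|\le Kx^{-0.79}$. Sum this over $|k-xM|\le x^{0.6}$. The remaining terms total at most $Kx^{-0.19}$ by Chebyshev's inequality, which proves (5).

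In Case 1, (6) follows from (7). In Case 2, we may assume $|\xi|\le1/2$ and $|u|\ge1$, where $u=\xi x$. By the comparison above, up to an error $Kx^{-\gamma}$ it suffices to bound

$$\int_0^\infty \mathrm e(ue^{\alpha t})w(t)p(t)\,dt,\qquad w(t)=e^{-2\pi^2\xi^2xV}.$$

The function $w$ is monotone with values in $[0,1]$. Replace $p$ by its convolution with the uniform density on $[0,h]$. This costs $Kh^\beta$, and the new density has supremum and total variation at most $2/h$.

Since $|\int_0^y\mathrm e(ue^{\alpha t})dt|\le K/|u|$ for all $y\ge0$, integration by parts bounds the new integral by $K/(|u|h)$. Take $h=|u|^{-1/2}$. ∎

### 7.2 Proof for Theorem 1

Let $M_i,V_i$ be the values of $M,V$ at $t_i$. Put $R_i=(X_i-M_iX_{i-1})/\sqrt{X_{i-1}V_i}$ when $X_{i-1}>0$, and $R_i=1$ otherwise. Given $\mathcal F_{i-1}$ and $t_i$, the second moment of $R_i$ is one. Its fourth moment is at most $3+KM_i^4/(X_{i-1}V_i^2)$, which tends to $3$ on $S$ by (3). Hence $|R_i|\le i$ eventually, and the martingale strong law shows that the averages of $R_i^2$ tend to one on $S$.

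On $S$, we have $y_i=e^{\alpha\tau i+o(i)}$, so

$$|H_n(\alpha)|=\Bigl|\sum_i b(\alpha t_i)(y_i-M_iy_{i-1})\Bigr|\le e^{\alpha\tau n/2+o(n)}.$$

Since $b'\le-1/2$ on $(-\infty,0]$, we have $-H_n'(a)\ge t_ny_{n-1}/2$ for $a\ge0$. Therefore $|\hat\alpha_n-\alpha|\le e^{-\alpha\tau n/2+o(n)}$.

For $i\le n/2$, replacing $\hat\alpha_n$ by $\alpha$ changes each summand of $\hat v_n$ by at most $e^{-\alpha\tau n/4+o(n)}$. The resulting summand is $vR_i^2+O(e^{-\alpha\tau i/2+o(i)})$. Averaging gives $\hat v_n\to v$. ∎

### 7.3 Proof for Theorem 2

The limit at $\omega$ is the law of large numbers. Let $r=\omega'/\omega\neq1$ and $a\in\mathbb Z$. If $ar\in\mathbb Z$, the averages of $\mathrm e(arU_i)$ tend to $\hat g(ar)$. Otherwise they tend to zero on $S$, by (6) and the strong law for bounded martingale differences. Thus the empirical distribution of $rU_i\bmod1$ converges weakly.

For irrational $r$, the limit is uniform, and $\int_0^1\log g\le0<C$.

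For $r=j/k$ in lowest terms, the limit has density $g_r$, the image of the density $g(kx)$ under multiplication by $j$ modulo one. This map preserves the uniform law, so data processing gives $\int g_r\log g_r\le C$. Hence

$$\int g_r\log g\le C-\int g_r\log(g_r/g),$$

and it remains to show that $g_r\ne g$.

Choose $a\neq0$ with $\hat g(a)\ne0$. If $g_r=g$, then $ar\in\mathbb Z$ and $\hat g(ar)=\hat g(a)$. By iteration, the same holds for every $ar^i$. This is impossible for $r<1$, and it contradicts the Riemann–Lebesgue lemma for $r>1$. ∎

### 7.4 Asymptotic Behavior of the Pseudo-Likelihood

We split the integral of $\mathcal L_n$ according to the time at which a trial scale separates from the truth. This adapts the spine method for multiplicative cascades [7, 11]. Related products of periodic functions are studied in [2].

#### 7.4.1 Mass away from rational multiples

**Lemma 2.** *Fix $q>1$ and a bounded interval $B$. There is an integer $A\ge1$ with the following property. If*

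$$E_k\subset\{r\in B:\ \|ar\|\ge\delta_k\text{ for }1\le a\le A\}$$

*are $\mathcal F_k$-measurable random sets, then eventually*

$$\sup_{n\ge k}\int_{E_k}\mathcal L_n(r)\,dr\le k^K\Bigl(\int_{E_k}\mathcal L_k(r)^q\,dr\Bigr)^{1/q}.$$

*Proof.* Expanding $g$ in its Fourier series and using (6), we obtain $E[g(rU_{i+1})\mid\mathcal F_i]\le1+\rho_i(r)$, where

$$\rho_i(r)=2\sum_{a\ge1}|\hat g(a)|\min\{1,K(X_i^\theta\|ar\|)^{-\gamma}\}.$$

Consequently, for $n\geq k$,

$$N_{k,n}(r)=\prod_{i=k}^{n-1}g(rU_{i+1})e^{-\rho_i(r)}$$

is a nonnegative supermartingale starting at one.

By (4) and $W>0$, eventually $X_{k+j}^\theta\ge k^{-K}e^{\theta\alpha\tau j/2}/\delta_k$ for all $j\ge0$. Summing a geometric series gives, for every $u>0$,

$$\sum_{i\ge k}\min\{1,K(X_i^\theta u)^{-\gamma}\}\le K\log k+K\log^+(\delta_k/u).$$

For $r\in E_k$ and $u=\|ar\|$, the last term vanishes when $a\le A$. Since $\delta_k\le1$, it follows that eventually, for all $n\ge k$ and $r\in E_k$,

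$$\mathcal L_n(r)\le k^K\mathcal L_k(r)\Phi(r)N_{k,n}(r),\qquad \Phi(r)=\prod_{a>A}\|ar\|^{-b_a}. \tag{8}$$

Here $b_a=K|\hat g(a)|$ does not depend on $A$.

Let $q'$ be the exponent conjugate to $q$, and choose $A$ so that $2q'\sum_{a>A}b_a\le1$. The weighted arithmetic–geometric mean inequality gives

$$\Phi(r)^{q'}\le1+\sum_{a>A}2q'b_a\|ar\|^{-1/2},$$

so $\Phi\in L^{q'}(B)$.

The integral $\int_{E_k}\mathcal L_k\Phi N_{k,n}$ is a nonnegative supermartingale in $n$. The probability that it ever exceeds $k^2$ times its initial value is at most $k^{-2}$. Borel–Cantelli, (8) and Hölder's inequality complete the proof. ∎

#### 7.4.2 Existence of $\kappa(m)$

The vector $O=(\Theta m^j+\varepsilon_j)_{j\le k}\bmod 1$ has density

$$h_k(o)=\int_0^1\prod_{j\le k}g(o_j-xm^j)\,dx .$$

We have $|\log h_k|\le Kk$, and $\log h_k$ satisfies (2) in each coordinate, uniformly in $k$. We combine this regularity with Gibbs' inequality $E\log h_k(O')\le D(O')$, valid for any $O'$, as in [14]. Define also

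$$J_k=\int_{-1}^1\prod_{j\le k}g(\varepsilon_j+xm^j)\,dx .$$

**Lemma 3.** *The limit $\kappa(m)$ exists and lies in $[0,C]$. Moreover, $k^{-1}E\log J_k\to\kappa(m)$.*

*Proof.* Convexity of relative entropy gives $0\le d_k\le kC$.

Let $k\ge l$, and let $\Theta'$ be an independent copy of $\Theta$. In the vector $O$ of length $k+l$, replace $\Theta$ by $\Theta+m^{-k}\Theta'$. The law changes by at most $m^{-k}$ in total variation, so $E\log h_{k+l}$ changes by $O(1)$. Now undo the replacement in the first $k$ coordinates, at a further cost $K\sum_{j\le k}m^{j-k}=O(1)$. Call the resulting vector $O'$.

The first $k$ coordinates of $O'$ have density $h_k$. Given these, the law of the last $l$ is a mixture of translates of $h_l$. The chain rule and convexity give

$$d_{k+l}\le E\log h_{k+l}(O')+K\le D(O')+K\le d_k+d_l+K.$$

The outer inequality is symmetric in $k$ and $l$, so Fekete's lemma gives the limit.

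Next, $h_k(O)=\int_{\Theta-1}^{\Theta}\prod_jg(\varepsilon_j+xm^j)\,dx\le J_k$, so $d_k\le E\log J_k$.

For the reverse bound, take $\Theta$ uniform on $[0,k]$, with $k\ge3$. The density $\bar h$ of $O$ is then an average of $k$ translates of $h_k$, so $E\log\bar h(O)\le d_k$. When $1\le\Theta\le k-1$, we have $\bar h(O)\ge J_k/k$. On the remaining event, of probability $2/k$, we have $\bar h(O)\ge e^{-Kk}J_k$. Thus $E\log J_k\le d_k+\log k+K$. ∎

#### 7.4.3 Mass near the true scale

Put

$$\Lambda_k=\int_{|r-1|\le\delta_{k-1}}\mathcal L_k(r)\,dr,\qquad \Sigma_k=\sum_{i\le k}\bigl[\log g(\varepsilon_i)-\alpha t_i\bigr].$$

**Lemma 4.** *Eventually $\log\Lambda_k\ge\Sigma_k-K\log k$. Almost surely on $S$,*

$$\frac1k\log\Lambda_k\to\Gamma=\begin{cases}\frac12\,[C+\kappa(m)-\alpha\tau]&\text{in Case 1},\\ C-\alpha\tau&\text{in Case 2}.\end{cases}$$

*Proof.* Since $X_i$ is an integer, $\mathcal L_k(1+u)=\prod_{i\le k}g(\varepsilon_i+uU_i)$. For $|u|\le e^{-\alpha T_{k-1}}$, (3) and (4) give, eventually, $|uU_i|\le k^Ke^{-\alpha\tau(k-i)/2}$ for all $i\le k$. By (2), uniformly in these $u$,

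$$\log\mathcal L_k(1+u)=\sum_{i\le k}\log g(\varepsilon_i)+O(\log k).$$

Integration gives the lower bound in both cases, and the limit in Case 2.

In Case 1, the second moment bound for $X_i-Wm^i$ and Borel–Cantelli give, eventually, $|U_i-Wm^i|\le k^2m^{i/2}$ for all $i\le k$. On the window $|u|\le m^{-(k-1)/2}$, replacing each $U_i$ by $Wm^i$ therefore changes $\log\mathcal L_k(1+u)$ by $O(\log k)$.

For $j<k$, the substitution $x=uWm^j$ and (2) give

$$\int_{|u|\le m^{-j}/W}\prod_{i\le k}g(\varepsilon_i+uWm^i)\,du=\frac{e^{O(1)}}{Wm^j}\Bigl[\prod_{i\le j}g(\varepsilon_i)\Bigr]J_{k-j}^{(j)}, \tag{9}$$

where $J^{(j)}_{k-j}$ is $J_{k-j}$ evaluated at $\varepsilon_{j+1},\dots,\varepsilon_k$. Take $j=\lfloor k/2\pm\sqrt k\rfloor$. Eventually our window lies between the two resulting windows.

Changing one error changes $\log J_l$ by at most $K$. McDiarmid's inequality thus gives

$$P(|\log J_l-E\log J_l|>l^{2/3})\le2e^{-\gamma l^{1/3}}.$$

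By Lemma 3 and Borel–Cantelli, the logarithm of (9) equals $\frac k2[C-\log m+\kappa(m)]+o(k)$ for both choices of $j$. ∎

### 7.5 Proof for Theorem 3

The hypotheses imply $C>0$, because $\kappa\le C$. Apply Lemma 2 with $q=2$, $B=I/\omega$, and $E_k$ as large as permitted. For $k=\lceil n^{1/4}\rceil$, eventually

$$\int_{E_k}\mathcal L_n\le e^{Kk}.$$

Every other $r\in B$ is within $\delta_k$ of some member $r_0$ of a fixed finite set of positive rationals, with denominators at most $A$. Since $\ell=o(k)$,

$$\sup_{|r-r_0|\le\delta_k}|\log\mathcal L_\ell(r)-\log\mathcal L_\ell(r_0)|\le K\delta_k\sum_{i\le\ell}|U_i|\to0 .$$

By Theorem 2, the preliminary test eventually rejects the whole neighborhood of each $r_0\ne1$. It accepts the whole neighborhood of $1$, because $\log\mathcal L_\ell(1)=\ell C+o(\ell^{2/3})$. Hence, eventually,

$$\nu_n\{\omega':|\omega'-\omega|>\omega\delta_k\}\le e^{Kn^{1/4}},\qquad \nu_n(I)\ge\omega\Lambda_n .$$

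At every large successful index, the median is therefore within $\omega\delta_k\le\exp(-n^{1/5})$ of $\omega$.

Under either strict inequality, $\Gamma>0$, so every large index is successful. If $\alpha\tau=C$, then $\Sigma_n$ is a centered random walk with finite, positive variance. By the law of the iterated logarithm, $\Sigma_n\ge\sqrt n$ infinitely often. Lemma 4 then gives infinitely many successful indices, which suffices for convergence. ∎

### 7.6 Proof for Theorem 4

#### 7.6.1 The pseudo-likelihood forms no atom at the truth

Let $\mathcal G$ be the event, depending on $\omega$ and the data, that

$$\inf_{B\ni\omega}\ \limsup_{N\to\infty}\int_BL_N(\omega')\,d\omega'=0,$$

where $B$ ranges over open intervals with rational endpoints. We show that $\mathcal G$ holds $P_\omega$-almost surely on $S$.

Since $\Gamma<0$, we can choose $q>1$ with $\Gamma+(q-1)\log\max g<0$. In Lemma 2, with the interval $[0,2]$, take

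$$E_k=\{r:\delta_k<|r-1|\le\delta_{k-1}\}$$

when $\delta_{k-1}\le1/(2A)$, and the empty set otherwise. This is permitted, since $\|ar\|=a|r-1|$ on $E_k$ for $a\le A$.

We have $\int_{E_k}\mathcal L_k^q\le(\max g)^{k(q-1)}\Lambda_k$. Lemmas 2 and 4 therefore give, eventually, $\sup_{N\ge k}\int_{E_k}\mathcal L_N\le e^{-\gamma k}$. For large $j$ and all $N>j$,

$$\int_{|r-1|\le\delta_{j-1}}\mathcal L_N\le\sum_{k\ge j}e^{-\gamma k}+\Lambda_N .$$

Letting $N\to\infty$ and then $j\to\infty$ proves the claim.

#### 7.6.2 A model in which the pseudo-likelihood is exact

Choose a probability density $\psi$ with finite mean whose Fourier transform $\int\mathrm e(\xi y)\psi(y)dy$ vanishes for $|\xi|\ge\min I$. A multiple of $(\sin(ay)/y)^4$ with small $a$ will do. Let $Q(\cdot\mid y,t)$ be the density of

$$N\bigl(|y|M,\ |y|\,vM(M-1)\bigr)*\psi .$$

It does not depend on $\omega$. For $\omega\in I$, expanding $g$ in its Fourier series shows that

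$$y'\mapsto Q(y'\mid y,t)\,g(\omega y') \tag{10}$$

integrates to exactly one.

Define a law $P^{(n)}_\omega$ for the data as follows. The first $n$ observations follow $P_\omega$. Afterwards, intervals are drawn from the design and measurements from (10), with $y$ the preceding measurement. We claim that there are numbers $\eta_n(\omega)\to0$ such that, for every data event $F$,

$$P_\omega(S\cap F)\le P_\omega^{(n)}(F)+\eta_n(\omega). \tag{11}$$

Suppose that $X_i=x$ is large, $|\varepsilon_i|\le x^{1/4}$, and the next interval is regular. Under $P_\omega$, the conditional density of $\omega Y_{i+1}$ is $\sum_kP(X'=k)f(u-k)$. By (5), its $L^1$ distance from $\varphi(u)g(u)=\sum_k\varphi(u)f(u-k)$ is at most

$$\sum_k|P(X'=k)-\varphi(k)|+E(1+|\varepsilon_1|)\,\|\varphi'\|_1\le Kx^{-1/6}.$$

Under (10), the density of $\omega Y_{i+1}$ is $\tilde\varphi g$. Here $\tilde\varphi$ is the density of $N((x+\varepsilon_i)M,(x+\varepsilon_i)V)$ convolved with a fixed rescaling of $\psi$. Comparing Gaussian locations and variances gives

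$$\|\varphi-\tilde\varphi\|_1\le K\frac{1+M|\varepsilon_i|}{\sqrt{xV}}+K\frac{|\varepsilon_i|}{x}\le Kx^{-1/6}.$$

Allowing for irregular intervals, the two conditional laws of $(t_{i+1},Y_{i+1})$ differ in total variation by at most

$$z_i=\min(1,KX_i^{-\gamma})+\mathbf 1\{|\varepsilon_i|>X_i^{1/4}\}.$$

These bounds are summable almost surely on $S$.

Couple the two models maximally at each step until they first disagree. For any $\eta>0$, stop before the first step at which the running sum of the $z_i$, $i\ge n$, would exceed $\eta$. The probability of a disagreement before stopping is at most $\eta$. Therefore

$$P(S,\ \text{the models ever disagree})\le\eta+P_\omega\Bigl(S,\ \sum_{i\ge n}z_i>\eta\Bigr).$$

The last term tends to zero as $n\to\infty$, which proves (11).

#### 7.6.3 The posterior distribution

Give $\omega$ the uniform prior on $I$. Write $\mathbb P$ and $\mathbb P^{(n)}$ for the joint laws obtained from $P_\omega$ and $P^{(n)}_\omega$.

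Suppose that an estimator is consistent on a set of positive measure. Passing to an almost surely convergent subsequence gives a measurable function $\phi$ of the infinite data with $\mathbb P(S,\phi=\omega)>0$. By Section 7.6.1, (11) and dominated convergence, there is an $n$ such that

$$\mathbb P^{(n)}(\phi=\omega,\ \mathcal G)>0 . \tag{12}$$

Work under $\mathbb P^{(n)}$. Given the times, the likelihood of the first $n$ measurements is at most $(\|f\|_\infty\max I)^n$. Thus the posterior density $\pi_n$ at time $n$ is almost surely a bounded function on $I$. By (10), the posterior at time $N\ge n$ is

$$\Pi_N(B)=\frac1{Z_N}\int_{B\cap I}\pi_n\frac{L_N}{L_n},\qquad Z_N=\int_I\pi_n\frac{L_N}{L_n}.$$

Here $Z_N$ is the likelihood ratio of the data against the model that uses $Q$ alone after time $n$. Hence $1/Z_N$ is a nonnegative martingale, and $\inf_NZ_N>0$ almost surely.

By Lévy's upward theorem, $\Pi_N(B)\to\Pi_\infty(B)$ for all intervals $B$ with rational endpoints, where $\Pi_\infty$ is the posterior given all the data. Since $\pi_n/L_n$ is bounded, $\mathcal G$ implies $\Pi_\infty(\{\omega\})=0$ almost surely. Conditioning on the data gives

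$$\mathbb P^{(n)}(\phi=\omega,\mathcal G)\le\mathbb E^{(n)}\bigl[\Pi_\infty(\{\phi\})\,\mathbf 1\{\Pi_\infty(\{\phi\})=0\}\bigr]=0 .$$

This contradicts (12). ∎

### 7.7 Proof for Theorem 5

#### 7.7.1 The exceptional set

Define $\mathcal E$ by declaring that $m\notin\mathcal E$ when the following holds. For each integer $H\geq1$, there is an $R$ such that, for infinitely many $n$,

$$|P(1/m)|\ge e^{-Rn}$$

for all nonzero integer polynomials $P$ of degree at most $n$ with coefficients bounded by $H$. Such an $m$ is transcendental.

That $\mathcal E$ has dimension zero is a standard fact (compare [6, 16]), and we recall the argument. Fix $H$ and a compact interval $B\subset(0,1)$. Write $P(x)=x^jP_1(x)$ with $|P_1(0)|\ge1$. On a fixed disc centered at zero, of radius less than one and containing $B$ in its interior, Jensen's formula bounds the number of zeros $z_i$ of $P_1$ by $K$. Dividing by the Blaschke factors and applying Harnack's inequality gives $|P_1(x)|\ge K^{-1}\prod_i|x-z_i|$ on $B$.

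For large $R$ and $n$, the set $\{x\in B:|P(x)|<e^{-Rn}\}$ is therefore covered by $K$ intervals of length $Ke^{-(R-K)n/K}$. There are at most $(2H+1)^{n+1}$ polynomials. The points of $B$ that fail the condition for $H$ thus have dimension at most $K\log(2H+1)/(R-K)$. Let $R\to\infty$, and take a countable union over $H$ and $B$.

#### 7.7.2 Vanishing of $\kappa(m)$

We use the following theorem of Shmerkin [16, Theorem 6.2 and Lemma 1.7].

> Let $0<\varrho<1$, and let $\zeta_0,\zeta_1,\dots$ be iid with finitely many real values and largest atom $w<1$. Suppose there is $\delta>0$ such that, for infinitely many $N$, the sums $\sum_{l<N}\varrho^lz_l$ formed from distinct sequences of these values are at least $\delta^N$ apart. Then, for every $0<u<\min(1,\log w/\log\varrho)$, the law of $\sum_{l\ge0}\varrho^l\zeta_l$ gives mass at most $K_ur^u$ to every interval of length $r$.

Let $m\notin\mathcal E$ with $\log m>C$, and fix $\eta\in(0,1/2)$. We first replace the noise by a block noise with small $L^2$ norm.

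By the law of large numbers, $P(\prod_{j\le b}g(\varepsilon_j)\le m^b/2)\to1$ as $b\to\infty$. For large $b$, condition $g^{\otimes b}$ on this event and take a Fejér mean. This gives a probability density $G$ on the $b$-dimensional torus that is a trigonometric polynomial, with

$$\|G-g^{\otimes b}\|_1\le\eta,\qquad \|G\|_2^2\le\|G\|_\infty\le m^b .$$

Put $\varrho=m^{-b}$ and $w=\|G\|_2^{-2}\ge\varrho$. Let the iid variables $\zeta_l$ take the value $\sum_{j=1}^ba_jm^j$ with probability $w|\hat G(a)|^2$, for $a\in\mathbb Z^b$. Distinct vectors give distinct values because $m$ is transcendental, so the largest atom is $w$.

The difference between two sums $\sum_{l<N}\varrho^lz_l$ has the form $m^bP(1/m)$. Here $P$ is a nonzero integer polynomial of degree less than $bN$, with coefficients bounded in terms of $G$. The separation hypothesis therefore follows from $m\notin\mathcal E$.

Let $Z_N=\sum_{l<N}m^{bl}\zeta_l$. Then $\varrho^{N-1}Z_N$ has the law of $\sum_{l<N}\varrho^l\zeta_l$, which is within $K\varrho^N$ of the infinite sum. Since $\log w/\log\varrho\le1$, Shmerkin's theorem gives

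$$\sup_yP(y\le Z_N\le y+1)\le w^Ne^{o(N)}. \tag{13}$$

If $w=1$, this bound is trivial.

Take $k=bN$. Define $O^G$ as we defined $O$, but with errors drawn in independent blocks of density $G$. Let $h^G$ be its density. Parseval's identity, the bound $|E\,\mathrm e(z\Theta)|\le\min(1,1/|z|)$ and (13) give

$$\|h^G\|_2^2\le w^{-N}E\min(1,Z_N^{-2})\le e^{o(N)}.$$

By Jensen's inequality, $D(O^G)\le\log\|h^G\|_2^2=o(N)$.

Finally, couple each block of errors maximally with its counterpart in $O$. The expected number of unequal coordinates is at most $\eta k$. Changing one coordinate changes $\log h_k$ by at most $K_g=\log(\max g/\min g)$. Hence

$$d_k=E\log h_k(O)\le E\log h_k(O^G)+K_g\eta k\le D(O^G)+K_g\eta k .$$

Thus $\kappa(m)\le K_g\eta$. As $\eta$ was arbitrary, $\kappa(m)=0$.

#### 7.7.3 Algebraic growth factors

Suppose $\sum_{j=0}^da_jm^j=0$. For $k>d$, the map

$$(o_1,\dots,o_k)\mapsto\Bigl(\sum_{j=0}^da_jo_{i+j}\Bigr)_{i=1}^{k-d}$$

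is a surjective homomorphism of tori, so it takes the uniform law to the uniform law. Applied to $O$, it removes the terms containing $\Theta$ and leaves $(\sum_ja_j\varepsilon_{i+j})_{i}$.

Relative entropy cannot increase under this map. With respect to a product measure, it is at least the sum of the marginal relative entropies. Therefore

$$d_k\ge(k-d)\,D\Bigl(\sum_{j=0}^da_j\varepsilon_{j+1}\Bigr).$$

Dividing by $k$ and letting $k\to\infty$ completes the proof. ∎
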